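# ARBITRARY DEPENDENCE ON GROUP PROPORTION JUST ABOVE THE PHASE TRANSITION OF GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under feature-mediated spurious correlations, a minority group whose margin exponent $\alpha$ exceeds 1 is learned at a rate that does not involve its proportion $\varepsilon$ (Anonymous, 2026). We determine how far this independence extends to the prefactor $\kappa(\varepsilon)$ of the rate when there are several minorities, all above the transition. We work in the noise-free isotropic model with one causal feature, bounded features and non-negative couplings, trained by small-step logistic gradient descent from zero.

We prove that $\ln\kappa$ is $O(1+\mathcal S)$-Lipschitz in $\ln\varepsilon$, for an explicit index $\mathcal S$ that depends only on the majority and the minority in question. Conversely, every $L$-Lipschitz function of $\varepsilon\in(0,1/2]$ is uniformly approximated by $\ln\kappa$ in five-dimensional models with $\mathcal S\le 3L+9$, in which the other minorities are an arbitrarily small fraction of the data. Away from $\varepsilon=0$, the two results match up to a constant factor.

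With four groups, doubling a group's proportion can multiply its own asymptotic error by any factor. With $2k+3$ groups, the limiting test error under a shift of zero test margin can switch between 0 and 1 at least $2^k$ times as $\varepsilon$ grows. All the examples lie close to the transition and concern the infinite-time limit.

## 1 INTRODUCTION

The usual remedy for a poorly served group is to increase its weight in the training loss. On separable data this does not change the max-margin direction that gradient descent approaches. Any lasting effect of the remedy must therefore appear in finer quantities, such as the speed at which each group's error vanishes.

Anonymous (2026) computes these speeds for two groups whose spurious features are different linear functions of the causal ones. In the noise-free isotropic case, an exponent $\alpha$ separates two regimes. Write $z_t$ for the sum of the step sizes. If $\alpha<1$, the minority error is an explicit constant times $1/(\varepsilon z_t)$. If $\alpha>1$, it is $\Theta(z_t^{-\alpha}(\ln z_t)^{\alpha-1})$, and the paper concludes that the proportion has ceased to matter. The constant inside $\Theta$ is not determined, and more than two groups are left open.

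Since the exponent does not depend on $\varepsilon$, this constant carries the whole asymptotic effect of reweighting on the group's error. One might expect it to have a closed form, or to vary little, or at least not to grow much when the group gains weight.

**This work.** Once further groups are present, the constant obeys one quantitative restriction and is otherwise arbitrary. Under the assumptions of Section 2, our contributions are as follows.

- We show that the prefactor $\kappa(\varepsilon)$ exists, and we bound its sensitivity to $\varepsilon$ by an index $\mathcal S$. The bound is independent of the dimension and of the number of groups (Theorem 5.1).
- We construct near-critical models that approximate any Lipschitz profile of $\ln\kappa$. For $\varepsilon$ bounded away from zero, they match the bound up to a constant factor (Theorem 5.2).
- We show that four groups attain the order of the bound in the harmful direction, and that $2k+3$ groups produce $2^k$ alternations in dimension five (Theorem 5.3).
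- We identify the mechanism. Rare groups that are not support vectors can apply any prescribed sequence of convex projections to a three-dimensional part of the weights (Proposition 5.4).

## 2 PROBLEM SETUP

Fix a random variable $Z$ with a continuous density $\lambda$ on $[1,2]$ such that $\lambda(1)>0$.

**Definition 2.1 ($G$-group model).** *Each group $g\in\{0,\dots,G-1\}$ has a causal margin $\tilde\gamma_g$ and a spurious operator $A_g\in\mathbb R^{d_s}$. A sample from group $g$ has a uniform label $y\in\{-1,1\}$, a scalar causal feature $r=y\tilde\gamma_gZ$, and spurious features $\mathbf s=A_gr$. With $\mathbf x=(r,\mathbf s)$, this reads*

$$y\,\mathbf x=Z\,p_g,\qquad p_g:=\tilde\gamma_g(1,A_g).$$

*Group 1 has proportion $\varepsilon_1=\varepsilon\in(0,1/2]$. The other groups have proportions $\varepsilon_g=(1-\varepsilon)\pi_g$, where the $\pi_g>0$ are fixed and sum to one.*

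We call group 0 the majority and study the minority group 1. Write $\mu_{gh}=A_g\cdot A_h$. Because the causal feature is scalar, the eigenvector conditions that define isotropy in Anonymous (2026) hold automatically.

**Definition 2.2 (Escape regime).** *A model is in the escape regime if:*

1. *$\tilde\gamma_0=1\le\tilde\gamma_g$ and $\|p_g\|\le3$ for all $g$, and $\pi_0\ge1/2$;*
2. *$0\le\mu_{gh}<\min(\mu_{gg},\mu_{hh})$ for all $g\ne h$;*
3. *for every $g\ge1$,*

$$\alpha_g:=\frac{p_g\cdot p_0}{\|p_0\|^2}=\frac{\tilde\gamma_g(1+\mu_{0g})}{1+\mu_{00}}>1.$$

The number $\alpha_g$ is the exponent of Anonymous (2026, Theorem 5.3) for the pair of groups $(0,g)$. We abbreviate $\alpha=\alpha_1$. The max-margin separator is $\hat w=p_0/\|p_0\|^2$ for every $\varepsilon$, and group $g$ has hard-margin $\alpha_g$.

**Definition 2.3 (Sensitivity index).** *Let $q_g=p_g-\alpha_gp_0$ be the part of $p_g$ orthogonal to $p_0$. Set*

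$$\mathcal S:=\frac{\|q_1\|}{\|p_0\|\sqrt{\alpha-1}}=\frac{\tilde\gamma_1}{1+\mu_{00}}\sqrt{\frac{(1+\mu_{00})(1+\mu_{11})-(1+\mu_{01})^2}{\alpha-1}}.$$

We run gradient descent on the population logistic loss from $w^0=0$. The step sizes do not depend on $\varepsilon$, and they satisfy $0<h_t\le1/9$ and $z_t:=\sum_{k<t}h_k\to\infty$. Constant steps are allowed.

As in Anonymous (2026), the error of group $g$ is the mean probability assigned to the wrong label:

$$E_g^t=\mathbb E\,\sigma(-Z\,w^t\cdot p_g),$$

where $\sigma$ is the sigmoid. A test operator $C_{\rm test}$ generates samples $y\mathbf x=Z(1,C_{\rm test})$. Its test margin $\gamma_{\rm test}$ is the essential infimum of $y\,\hat w\cdot\mathbf x$.

## 3 RELATED WORKS

**Implicit bias beyond the direction.** Soudry et al. (2018) prove directional convergence on finite separable data. For almost every dataset whose support vectors span the data, their Theorem 4 determines the limit of $w^t-\hat w\ln t$ from the support vectors alone. In the escape regime the support vectors span only a line, so that description is unavailable.

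Ji & Telgarsky (2021) bound the size of the orthogonal part of the iterates in terms of the margin gap between support and non-support points. They also show that $n-1$ copies of one non-support point can make it as large as $\ln(n/2)$. This is the closest earlier example of a lasting effect of proportions, and there the extra copies help the repeated point. We bound the derivative with respect to the proportion and determine which profiles occur. Lemma B.1 uses a smoothed margin of the kind found in their analysis.

**Imbalance and reweighting.** Byrd & Lipton (2019) and Xu et al. (2021) study why the influence of importance weights fades on separable data. Nagarajan et al. (2020) quantify the slow decay of a spurious component. Bachoc et al. (2025) give lower bounds on the time needed to learn a minority. Our results concern the effect of reweighting that remains at infinite time.

**Projections and oscillating paths.** Evron et al. (2023) obtain successive projections when tasks are presented one after another. Xiao & Jia (2026) obtain piecewise linear trajectories from large initialisations. Here the projections come from a single fixed loss and zero initialisation. Gärtner et al. (2012) construct exponentially long regularisation paths for support vector machines in growing dimension. Our oscillations occur in fixed dimension. They use iterated tent maps, a device we borrow from depth separations for neural networks (Telgarsky, 2016).

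## 4 RARE GROUPS AS FEATURE NOISE

Our examples can also be read as two-group models. Merge all groups other than group 1. The result is a majority of proportion $1-\varepsilon$ whose distribution does not depend on $\varepsilon$, and which satisfies $\mathbf s=A_0r+\xi$ with $\xi=(A_g-A_0)r$.

In our constructions, this noise is arbitrarily small and vanishes on all but an arbitrarily small fraction of the majority. The gap $\alpha-1$ is smaller still than $\|\xi\|_\infty$. The examples therefore lie in the window that the $O(\|\xi\|_\infty)$ perturbation estimate of Anonymous (2026) does not resolve. They do not contradict the rate stated there.

## 5 MAIN RESULTS

We begin with what extends to any number of groups.

**Theorem 5.1 (Prefactor and sensitivity bound).** *In the escape regime, the limit*

$$\kappa(\varepsilon):=\lim_{t\to\infty}\frac{z_t^{\alpha}}{(\ln z_t)^{\alpha-1}}\,E_1^t$$

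*exists and is positive. There is an absolute constant $C$ such that, for all $\varepsilon,\varepsilon'\in(0,1/2]$,*

$$|\ln\kappa(\varepsilon)-\ln\kappa(\varepsilon')|\le C(1+\mathcal S)\,|\ln\varepsilon-\ln\varepsilon'|.\tag{1}$$

*Moreover, $|\partial\ln E_1^t/\partial\ln\varepsilon|\le C/\sqrt{\alpha-1}$ at every finite time $t$.*

The next result is a converse.

**Theorem 5.2 (Every Lipschitz profile occurs).** *Let $F:[0,1/2]\to\mathbb R$ be $L$-Lipschitz and let $\delta\in(0,1/2)$. There is a model in the escape regime with $d_s=4$, $\pi_0\ge1-\delta$ and $\mathcal S\le3L+9$ such that*

$$\sup_{0<\varepsilon\le1/2}|\ln\kappa(\varepsilon)-F(\varepsilon)|\le\delta.$$

*In this model, $\|A_g-A_0\|\le\delta$ and $\alpha_g\le1+\delta$ for all $g$.*

Fix an interval $[\varepsilon_-,1/2]$ with $\varepsilon_->0$, and a number $S\ge18$. Consider the uniform closure of the profiles $\ln\kappa$ of all models with $\mathcal S\le S$. It contains every $(S/6)$-Lipschitz function, and it contains only $(2CS/\varepsilon_-)$-Lipschitz functions. With no restriction on $\mathcal S$, every positive continuous function on $[0,1/2]$ is a uniform limit of prefactors.

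The number of groups in Theorem 5.2 depends on $F$ and $\delta$. A few groups already give extreme behaviour.

**Theorem 5.3 (Few groups).** *Let $B>1$. The following models exist in the escape regime, with $d_s=4$.*

*(i) A model with four groups and $\mathcal S\ge B$ for which $\kappa(1/2)\ge e^{\mathcal S/7}\kappa(1/4)$.*

*(ii) For each $k\ge1$, a model with $2k+3$ groups and proportions $1/4=\varepsilon^{(0)}<\dots<\varepsilon^{(2^k)}=1/2$ along which $\kappa$ alternates between rising and falling, each time by a factor of at least $B$. This model also has a test operator with $\gamma_{\rm test}=0$ such that, when training with $\varepsilon^{(j)}$, the test misclassification rate is eventually 0 for even $j$ and eventually 1 for odd $j$.*

**Role of each assumption.** The conditions $\alpha_g>1$ make the total gradient contribution of each minority finite. Non-negative couplings make every margin increase at every step. The numerical bounds on $\|p_g\|$, $h_t$ and $\pi_0$ keep the update stable and make $C$ absolute. The upper bound on $\mu_{gh}$ is not used for Theorem 5.1. We impose it so that every pair of groups in our examples satisfies the coupling condition (10) of Anonymous (2026).

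Theorems 5.2 and 5.3 both follow from one construction. Write $\Pi_{\mathcal K}$ for Euclidean projection onto $\mathcal K$.

**Proposition 5.4 (Rare groups apply projections).** *Let $K>0$ and $\delta\in(0,1/2)$. Let each of $\mathcal K_1,\dots,\mathcal K_n\subset\mathbb R^3$ be a non-empty compact convex set or a closed half-space, and put*

$$\Omega(\varepsilon)=\Pi_{\mathcal K_n}\circ\dots\circ\Pi_{\mathcal K_1}(\operatorname{artanh}\varepsilon,0,0).$$

*There is a model in the escape regime with $d_s=4$, $\pi_0\ge1-\delta$, $\|A_g-A_0\|\le\delta$, $\alpha_g\le1+\delta$ and $K\le\mathcal S\le K+1$ such that the following hold for every $\varepsilon\in(0,1/2]$.*

*(a) $\big|\ln\kappa(\varepsilon)+(1,K,0)\cdot\Omega(\varepsilon)+\ln(2-2\varepsilon)\big|\le\delta$.*

*(b) For each unit vector $c\in\mathbb R^3$, the operator $C_{\rm test}=(-1,c)$ has $\gamma_{\rm test}=0$. If $|c\cdot\Omega(\varepsilon)|\ge\delta$, then $w^t\cdot(1,C_{\rm test})$ eventually has the sign of $c\cdot\Omega(\varepsilon)$.*

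*If all the $\mathcal K_i$ are half-spaces, the model has $n+3$ groups.*

Theorem 5.1 is proved in Appendix B, Theorems 5.2 and 5.3 in Appendix C, and Proposition 5.4 in Appendix D.

## 6 A TWO-GROUP COMPARISON

The near-critical limit used in our constructions can be solved exactly for two groups. Along the family of Lemma D.1, in which $\alpha\downarrow1$ and $\mathcal S\to S$, Remark D.3 gives

$$\kappa(\varepsilon)\longrightarrow\tfrac12\,(1-\varepsilon)^{-1/(1+S^2)}\,(1+S^2\varepsilon)^{-S^2/(1+S^2)}.\tag{2}$$

For small $S$, only the majority's proportion $1-\varepsilon$ matters. For large $S$ and fixed $\varepsilon$, the prefactor is nearly proportional to $1/\varepsilon$, as it is below the transition. For every $S$, the log-log slope of (2) lies in $[-1,1]$. The unbounded slopes of Theorem 5.3 are thus produced by the additional groups.

## 7 DISCUSSION

**How can more weight hurt a group?** In the four-group example, group 1 pushes the weights along two coordinates. A second minority blocks one of them, so the proportion of group 1 is recorded in the other. Both groups then become negligible in the gradient. A third minority, rarer and closer to the transition, keeps acting for much longer. It converts the recorded displacement into a displacement of the formerly blocked coordinate, with the sign that harms group 1.

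**When is the proportion irrelevant?** By (1), it has a limited effect when $\mathcal S$ is bounded, however many other minorities are present. The condition $\alpha>1$ alone gives no such guarantee.

**The boundary case of correlation shift.** Corollary G.1 of Anonymous (2026) expresses the limiting test error through $\hat w$ when $\gamma_{\rm test}>0$ or $\gamma_{\rm test}<0$. Theorem 5.3(ii) shows that no formula in $\hat w$ and the test distribution can cover $\gamma_{\rm test}=0$. Both are the same for every $\varepsilon$, while the test error switches $2^k$ times.

## 8 CONCLUSION AND LIMITATIONS

In the escape regime, a group's error exponent is independent of its proportion. Its prefactor is constrained by the index $\mathcal S$. Up to a constant factor in that constraint, and away from $\varepsilon=0$, every profile can be approximated.

**Limitations.** The examples are worst-case and asymptotic. Their operators are nearly equal, their exponents are very close to 1, and the limits may emerge only after extremely long training. We report no experiments. The upper bound assumes one causal feature, non-negative couplings and a single group on the margin. We do not prove an upper bound on the number of alternations in terms of $G$.

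# APPENDIX

## A NOTATIONS

The letter $C$ denotes absolute constants, and $\Delta$ denotes the increment from step $t$ to step $t+1$. Put $P=\|p_0\|^2\in[1,9]$ and $\alpha_0=1$. Note that $\alpha_g\le3$. Define

$$\phi(m)=\mathbb E[Z\sigma(-Zm)],\qquad\chi(m)=\mathbb E\,\sigma(-Zm),\qquad\mathcal E(m)=\mathbb E\,e^{-Zm}.$$

Since $1\le Z\le2$, differentiation under the expectation gives, for $m\ge0$,

$$\begin{gathered}\phi\le\min(1,2e^{-m}),\qquad \tfrac12\phi\le-\phi'\le\min(1,2\phi),\qquad|\phi''|\le4\phi,\\ |\chi'|\le2\chi,\qquad\phi\le|\mathcal E'|\le(1+e^{-m})\phi.\end{gathered}\tag{3}$$

The substitution $Z=1+x/m$ and dominated convergence give

$$\phi(m)\sim\chi(m)\sim\mathcal E(m)\sim\lambda(1)e^{-m}/m\qquad(m\to\infty).\tag{4}$$

Define the margins and the cumulative gradient masses by

$$m_g^t=w^t\cdot p_g,\qquad N_g^t=\sum_{k<t}h_k\varepsilon_g\phi(m_g^k),\qquad N^t=\sum_gN_g^t.$$

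Then $w^t=\sum_gN_g^tp_g$ and $E_g^t=\chi(m_g^t)$. Because $1\le p_g\cdot p_h\le9$,

$$\Delta N\le\Delta m_g\le9\Delta N,\qquad m_g^t\ge N^t,\qquad\Delta N\le e^{-N^t}.\tag{5}$$

Finally, $N^t\to\infty$. Otherwise $w^t$ would be bounded, so $\Delta N$ would be at least a fixed multiple of $h_t$, contradicting $z_t\to\infty$.

## B PROOF OF THEOREM 5.1

We first bound the total mass of each minority. This yields the prefactor, and it also controls the derivative of the trajectory with respect to $\varepsilon$.

### B.1 Auxiliary Result

**Lemma B.1 (Mass bound).** *Define $\psi^t$ by $\mathcal E(\psi^t)=\sum_g\varepsilon_g\mathcal E(m_g^t)$, and let $J^t=m_0^t+\ln(1/\varepsilon_0)-\psi^t$. Then for every $t$,*

$$P\sum_{g\ge1}(\alpha_g-1)(N_g^\infty-N_g^t)\le J^t+Ce^{-N^t}.\tag{6}$$

*In particular, $P\sum_{g\ge1}(\alpha_g-1)N_g^\infty\le C$.*

*Proof.* Since $Z\ge1$,

$$\mathcal E\big(m_0^t+\ln(1/\varepsilon_0)\big)\le\varepsilon_0\mathcal E(m_0^t)\le\mathcal E(\psi^t).$$

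Hence $J^t\ge0$.

The derivative of $|\mathcal E'|\circ\mathcal E^{-1}$ at $\mathcal E(m)$ is $\mathbb E[Z^2e^{-Zm}]/\mathbb E[Ze^{-Zm}]$, which is non-increasing in $m$ by Cauchy–Schwarz. As $\mathcal E$ is decreasing, $|\mathcal E'|\circ\mathcal E^{-1}$ is convex. Jensen's inequality, (3) and (5) give

$$|\mathcal E'(\psi^t)|\le\sum_g\varepsilon_g|\mathcal E'(m_g^t)|\le(1+e^{-N^t})\,\Delta N/h_t.$$

Next use the convexity of $\mathcal E$, the bounds $0\le\Delta m_g\le9\Delta N$, and the inequality $|\mathcal E'(m+c)|\ge e^{-2c}\phi(m)$ for $c\ge0$:

$$|\mathcal E'(\psi^t)|\,\Delta\psi\ge\mathcal E(\psi^t)-\mathcal E(\psi^{t+1})\ge\sum_g\varepsilon_g|\mathcal E'(m_g^{t+1})|\,\Delta m_g\ge e^{-18\Delta N}\frac{\|\Delta w\|^2}{h_t}.$$

We have $\Delta\psi\ge0$, $\|\Delta w\|\le3\Delta N$ and $\Delta N\le e^{-N^t}$. The last two displays therefore imply

$$\Delta\psi\ge\frac{\|\Delta w\|^2}{\Delta N}-Ce^{-N^t}\Delta N.$$

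Since $\Delta m_0=P\sum_g\alpha_g\Delta N_g$,

$$\frac{\|\Delta w\|^2}{\Delta N}\ge\frac{(\Delta m_0)^2}{P\Delta N}\ge2\Delta m_0-P\Delta N=\Delta m_0+P\sum_g(\alpha_g-1)\Delta N_g.$$

Thus

$$P\sum_g(\alpha_g-1)\Delta N_g\le-\Delta J+Ce^{-N^t}\Delta N.$$

Sum from step $t$ onwards. Use $J\ge0$, and compare the last term with an integral, which is possible because $\Delta N\le1$. This proves (6). The final claim follows from $J^0=\ln(1/\varepsilon_0)\le\ln4$. □

### B.2 Existence of the Prefactor

By Lemma B.1, the quantity $q_g\cdot w^t=\sum_{h\ge1}N_h^t\,q_g\cdot q_h$ converges to a limit $b_g(\varepsilon)$. So

$$m_g^t=\alpha_gm_0^t+b_g+o(1).$$

By (4), $\phi(m_g^t)/\phi(m_0^t)\to0$ for $g\ge1$. Consequently

$$\Delta m_0=(1+o(1))\,h_t\varepsilon_0P\lambda(1)\,e^{-m_0^t}/m_0^t.$$

Since $m_0^t\to\infty$ and $\Delta m_0\to0$, this gives $\Delta(m_0e^{m_0})=(1+o(1))h_t\varepsilon_0P\lambda(1)$. Summing,

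$$m_0^te^{m_0^t}\sim\varepsilon_0P\lambda(1)z_t,\qquad m_0^t\sim\ln z_t.$$

Substitution into $E_1^t=\chi(m_1^t)$, with (4), yields

$$\kappa(\varepsilon)=\frac{\lambda(1)^{1-\alpha}}{\alpha\,(\varepsilon_0P)^\alpha}\,e^{-b_1(\varepsilon)}.\tag{7}$$

### B.3 Conclusion of the Proof

Let $f^t=\sum_g\varepsilon_g\phi(m_g^t)p_g$ be the negative gradient. Let

$$H_t=h_t\sum_g\varepsilon_g|\phi'(m_g^t)|\,p_gp_g^\top.$$

By (3) and $h_t\le1/9$, we have $0\preceq H_t\preceq I$.

At fixed $w$, the derivative of the negative gradient in $\varepsilon$ is $(\phi(m_1)p_1-f)/(1-\varepsilon)$. Differentiating the recursion therefore gives

$$\varepsilon(1-\varepsilon)\,\partial_\varepsilon w^t=v^t-\varepsilon\tilde v^t,$$

where $v^0=\tilde v^0=0$ and

$$v^{t+1}=(I-H_t)v^t+\Delta N_1\,p_1,\qquad\tilde v^{t+1}=(I-H_t)\tilde v^t+h_tf^t.$$

*(i) Bound on $v$.* Put $n=\Delta N_1\le1/9$, $\bar v=(I-H_t)v^t$ and $x=p_1\cdot\bar v$. By (3), $H_t\succeq\frac n2p_1p_1^\top$. Hence

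$$\|v^t\|^2-\|\bar v\|^2=(v^t)^\top(2H_t-H_t^2)v^t\ge\bar v^\top H_t\bar v\ge\tfrac n2x^2.$$

It follows that

$$\|v^{t+1}\|^2\le\|v^t\|^2-\tfrac n2x^2+2nx+9n^2\le\|v^t\|^2+3n.$$

Lemma B.1 now gives $\|v^t\|^2\le3N_1^\infty\le C/(P(\alpha-1))$.

*(ii) Bound on $\tilde v$.* Let $Q^t=\sum_g\varepsilon_g\phi(m_g^t)=\Delta N/h_t$. By (3) and (5), $Q^{t+1}\le e^{-h_tQ^t/2}Q^t$. So $1/Q^{t+1}\ge1/Q^t+h_t/2$, and $Q^t\le2/(2+z_t)$.

We also have $\|f^t\|\le3Q^t$ and $\|H_t\|\le18h_tQ^t$. Taylor's formula and (3) give

$$f^{t+1}=(I-H_t)f^t+r^t,\qquad\|r^t\|\le Ch_t^2(Q^t)^3.$$

The vector $e^t=\tilde v^t-z_tf^t$ then satisfies

$$e^{t+1}=(I-H_t)e^t+h_tH_tf^t-z_{t+1}r^t.$$

The last two terms have norm at most $Ch_t/(2+z_t)^2$, and these bounds sum to at most $C$. So $\|e^t\|\le C$, and hence $\|\tilde v^t\|\le C$.

*(iii) Combining the bounds.* We have shown that

$$\|\varepsilon\,\partial_\varepsilon w^t\|\le C+\frac{C}{\sqrt{P(\alpha-1)}}.$$

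Together with $|\chi'|\le2\chi$, $\|p_1\|\le3$ and $\alpha\le3$, this gives the finite-time claim.

Taking the inner product with $q_1$ shows that $q_1\cdot w^t$ is $C(1+\mathcal S)$-Lipschitz in $\ln\varepsilon$. The same then holds for its limit $b_1$. In the logarithm of (7), the only other term that depends on $\varepsilon$ is $-\alpha\ln(1-\varepsilon)$, which is 3-Lipschitz in $\ln\varepsilon$ on $(0,1/2]$. This proves (1). □

## C PROOFS OF THEOREMS 5.2 AND 5.3

By Proposition 5.4, it remains to choose the convex sets.

### C.1 One Projection Draws a Lipschitz Graph

**Lemma C.1.** *Let $f$ be $\frac13$-Lipschitz on a compact interval $I$. There is a compact convex set $\mathcal K\subset\mathbb R^3$ such that, for all $x\in I$, the first two coordinates of $\Pi_{\mathcal K}(x,0,0)$ are $(x/2,f(x))$.*

*Proof.* For $R$ large, the function $\ell(x)=\sqrt{R^2+x^2/4-f(x)^2}$ is well defined and $\frac13$-Lipschitz on $I$. Let

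$$\Gamma(x)=(x/2,f(x),\ell(x)),\qquad\mathcal K=\operatorname{conv}\Gamma(I).$$

Apply the identity $2a(a'-a)=a'^2-a^2-(a'-a)^2$ in each coordinate. Since $f^2+\ell^2-x^2/4$ is constant, we obtain

$$2\big(\Gamma(x)-(x,0,0)\big)\cdot\big(\Gamma(x')-\Gamma(x)\big)=\tfrac14(x'-x)^2-(f(x')-f(x))^2-(\ell(x')-\ell(x))^2.$$

The right side is non-negative because $2/9\le1/4$. By linearity, the left side stays non-negative when $\Gamma(x')$ is replaced by any point of $\mathcal K$. This is the variational characterisation of $\Pi_{\mathcal K}(x,0,0)=\Gamma(x)$. □

*Proof of Theorem 5.2.* Take $K=3L+8$ and $I=[0,\operatorname{artanh}\frac12]$, and set

$$f(x)=-\frac1K\Big(F(\tanh x)+\ln(2-2\tanh x)+\frac x2\Big).$$

Its Lipschitz constant is at most $(L+5/2)/K\le1/3$. With the set given by Lemma C.1,

$$(1,K,0)\cdot\Omega(\varepsilon)=-F(\varepsilon)-\ln(2-2\varepsilon).$$

Proposition 5.4(a) concludes the proof. □

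### C.2 Proof of Theorem 5.3

*(i)* Use the single half-space $\{(x,y,z):x+y\ge1\}$, with $K=B$ and $\delta=1/20$. For $x=\operatorname{artanh}\varepsilon<1$, we have

$$\Omega(\varepsilon)=\big(\tfrac{1+x}2,\tfrac{1-x}2,0\big).$$

Since $\operatorname{artanh}\frac12-\operatorname{artanh}\frac14=\frac12\ln\frac95$, Proposition 5.4(a) gives

$$\ln\frac{\kappa(1/2)}{\kappa(1/4)}\ge\frac{K-1}4\ln\frac95+\ln\frac32-\frac1{10}\ge\frac{K+1}7\ge\frac{\mathcal S}7.$$

*(ii)* We work in the plane of the first two coordinates and extend half-planes trivially to half-spaces.

Two projections can fold any segment in half. Choose orthonormal coordinates $(x,y)$ in which the segment is $[-a,a]\times\{0\}$. Projection onto $\{y\ge x\}$ fixes $(x,0)$ for $x\le0$ and sends it to $(x/2,x/2)$ for $x\ge0$.

Next project onto $\{3x+y\ge b\}$, with $b$ so large that the whole bent segment lies outside this half-plane. The image lies on the boundary line, at position

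$$(3y-x)/\sqrt{10}$$

along that line. For a point with original coordinate $x$, this position equals $|x|/\sqrt{10}$.

In affine parametrisations by $[0,1]$, the two projections therefore act as the tent map $T(u)=1-|2u-1|$ from the segment onto a new non-degenerate segment. The mirror-image construction produces a segment that is not parallel to this one.

Apply $k$ folds to the segment $\{(\operatorname{artanh}\varepsilon,0):\frac14\le\varepsilon\le\frac12\}$. At the last fold, choose the mirror image and $b$ so that the final segment is not parallel to the original first axis and its line avoids the original origin. Its endpoints $\Omega_0,\Omega_1$ are then linearly independent and have different second coordinates.

Let $\varepsilon^{(j)}$ correspond to the parameter $j2^{-k}$ on the initial segment. Since $T^k(j2^{-k})$ is 0 for even $j$ and 1 for odd $j$, the point $\Omega(\varepsilon^{(j)})$ alternates between $\Omega_0$ and $\Omega_1$.

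Choose $K$ so that $|(1,K,0)\cdot(\Omega_0-\Omega_1)|\ge\ln B+2$. Choose a unit vector $c$ with $c\cdot\Omega_0>0>c\cdot\Omega_1$, and take

$$\delta<\min\big(\tfrac12,\ |c\cdot\Omega_0|,\ |c\cdot\Omega_1|\big).$$

Apply Proposition 5.4 to the $2k$ half-spaces. The term $\ln(2-2\varepsilon)$ varies by less than 1, so part (a) gives the alternation of $\kappa$. Part (b) gives the alternation of the test error. □

## D PROOF OF PROPOSITION 5.4

We show that gradient descent near the transition is described by an ODE. We then use two minorities to record $\varepsilon$, and add one family of minorities for each projection.

### D.1 The Near-Critical Flow

A *system* is a finite list of triples $(a_g,\beta_g,u_g)$ for $g\ge1$, with rates $\beta_g>0$ and distinct non-zero vectors $u_g\in\mathbb R^3$. The weight $a_1=\rho\in[0,2]$ is a parameter. The other weights are fixed and positive. The flow of the system is

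$$\frac{d\omega}{d\tau}=\frac{\sum_gX_gu_g}{1+X},\qquad X_g=a_ge^{-\beta_g\tau-u_g\cdot\omega},\qquad X=\sum_{g\ge1}X_g,\qquad\omega(0)=0.\tag{8}$$

The vector field is bounded and Lipschitz, uniformly in $\rho$. Along the flow,

$$\frac{dX}{d\tau}=-\sum_g\beta_gX_g-\frac{\|\sum_gX_gu_g\|^2}{1+X}\le-\sum_g\beta_gX_g.\tag{9}$$

So $X$ decays exponentially, and $\omega(\tau)$ converges to a limit $\omega_\infty(\rho)$, uniformly in $\rho$.

Suppose that $\sum_{g\ge2}a_g\le1$. Set $\beta_0=0$ and $u_0=0$. For $\eta>0$, associate a model with the system by

$$p_g=(1+\eta^2\beta_g)\big(1+\theta_g,\ 1-\theta_g,\ \sqrt2\,\eta u_g\big),\qquad\theta_g=\tfrac12\eta^2\|u_g\|^2,\tag{10}$$

with $\pi_0=(1+\sum_{g\ge2}a_g)^{-1}$ and $\pi_g=a_g\pi_0$ for $g\ge2$. Given $\varepsilon$, take $\rho=\varepsilon/\varepsilon_0\le2$.

Here $p_0=(1,1,0,0,0)$, $P=2$ and $\alpha_g=1+\eta^2\beta_g$. The operators

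$$A_g=\frac{(1-\theta_g,\ \sqrt2\,\eta u_g)}{1+\theta_g}$$

are distinct unit vectors that tend to $A_0$ as $\eta\to0$. The model is therefore in the escape regime for small $\eta$, and $\mathcal S\to\|u_1\|/\sqrt{\beta_1}$.

**Lemma D.1 (Near-critical limit).** *As $\eta\to0$, uniformly in $\varepsilon\in(0,1/2]$ and in unit vectors $c$,*

$$\ln\kappa(\varepsilon)=-u_1\cdot\omega_\infty(\rho)-\ln(2\varepsilon_0)+o(1),$$

$$\sqrt2\,\eta\lim_{t\to\infty}w^t\cdot(1,-1,c)=c\cdot\omega_\infty(\rho)+o(1).$$

*Proof.* Implied constants may depend on the system. Define

$$M_g^t=2\eta^2\alpha_gN_g^t,\qquad\tau_t=\sum_{g\ge0}M_g^t=\eta^2m_0^t,\qquad\omega^t=\sum_gM_g^tu_g.$$

By Lemma B.1, $\sum_{g\ge1}M_g^\infty=O(1)$. Direct computation from (10) gives, uniformly in $t$,

$$q_g\cdot w^t=u_g\cdot\omega^t+O(\eta^2),\qquad m_g^t-m_0^t=\beta_g\tau_t+u_g\cdot\omega^t+O(\eta^2),\tag{11}$$

$$w^t\cdot(1,-1,c)=\tfrac12\sum_gM_g^t\|u_g\|^2+\frac{c\cdot\omega^t}{\sqrt2\,\eta}.$$

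In view of (7), it suffices to prove that $\lim_t\omega^t\to\omega_\infty(\rho)$ uniformly.

*(i) Bounded times.* Fix $\bar\tau>0$, and let $\bar t$ be the first step with $\tau_t\ge\bar\tau$. We have $\Delta\tau=O(\eta^2)$ and

$$\Delta\omega=\Delta\tau\,\frac{\sum_g\alpha_g\varepsilon_g\phi(m_g^t)u_g}{\sum_g\alpha_g\varepsilon_g\phi(m_g^t)}.$$

The steps with $\tau_t<\eta$ move $\omega$ by $O(\eta)$ in total. At the remaining steps up to $\bar t$, we have $m_0^t\ge1/\eta$, and the differences $m_g^t-m_0^t$ are bounded. By (4) and (11), the fraction above then equals the vector field of (8) at $(\tau_t,\omega^t)$, up to a uniform $o(1)$. The discrete Grönwall inequality gives $\omega^{\bar t}\to\omega(\bar\tau)$ uniformly.

*(ii) The tail.* The number $\psi^{\bar t}$ of Lemma B.1 lies between the smallest and the largest margin. So (4) and (11) give

$$e^{m_0^{\bar t}-\psi^{\bar t}}=(1+o(1))\sum_g\varepsilon_g\frac{\mathcal E(m_g^{\bar t})}{\mathcal E(m_0^{\bar t})}=\varepsilon_0\big(1+X(\bar\tau)\big)+o(1).$$

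Hence $J^{\bar t}=\ln(1+X(\bar\tau))+o(1)$. Also $N^{\bar t}\ge m_0^{\bar t}/9\to\infty$. Inequality (6) becomes

$$\sum_{g\ge1}\beta_g(M_g^\infty-M_g^{\bar t})\le X(\bar\tau)+o(1).$$

The total movement of $\omega^t$ after step $\bar t$ is therefore $O(X(\bar\tau))+o(1)$. Let $\eta\to0$ and then $\bar\tau\to\infty$. □

### D.2 Recording the Proportion

**Lemma D.2.** *Fix $K>0$ and $a\in(0,1]$. Consider the system with two minorities given by $\beta_1=\beta_2=1$, $a_2=a$, $u_1=(1,K,0)$ and $u_2=(0,-R,0)$. As $R\to\infty$, uniformly in $\rho\in[0,2]$,*

$$\omega_\infty(\rho)\to\big(\tfrac12\ln(1+2\rho),0,0\big).$$

*Proof.* Write $\omega=(x,y,0)$ and $M_g(\tau)=\int_0^\tau X_g/(1+X)$. Then $x=M_1$ and $y=KM_1-RM_2$. By (9), $0\le x\le X(0)\le3$.

If $Ra>2K$, then $dy/d\tau<0$ whenever $y\ge0$, so $y\le0$ throughout. In the other direction, $dy/d\tau\ge-Rae^{-\tau+Ry}$, which integrates to $e^{-Ry}\le1+R^2a$. Therefore $y\to0$ and $M_2=(Kx-y)/R\to0$, uniformly in $\tau$ and $\rho$.

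Change time to $\vartheta=\tau-M_1-M_2$. Then $d\vartheta/d\tau=1/(1+X)$, and $\vartheta$ ranges over $[0,\infty)$. We get

$$\frac{dx}{d\vartheta}=X_1=\rho\,e^{-\vartheta-2x}\,e^{-M_2-Ky}.$$

Integrating gives $e^{2x(\infty)}=1+2\rho(1+o(1))$. □

**Remark D.3.** Take a single minority with $\beta_1=1$ and $\|u_1\|=S$. The same change of time gives $dM_1/d\vartheta=\rho\,e^{-\vartheta-(1+S^2)M_1}$. Hence

$$u_1\cdot\omega_\infty=\frac{S^2}{1+S^2}\ln\big(1+(1+S^2)\rho\big).$$

With $\rho=\varepsilon/(1-\varepsilon)$, Lemma D.1 yields (2).

### D.3 Appending a Gradient Flow

**Lemma D.4.** *Let $V(\omega)=\sum_jb_je^{-v_j\cdot\omega}$ be a finite sum with $b_j>0$, and let $\Phi^\vartheta$ be the time-$\vartheta$ map of $\dot\omega=-\nabla V(\omega)$. Take a system with limit $\omega_\infty$, and add the triples $(\zeta b_j,\zeta,v_j)$. As $\zeta\to0$, the limit of the enlarged flow converges to $\Phi^1(\omega_\infty(\rho))$, uniformly in $\rho\in[0,2]$.*

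*Proof.* Let $\beta$ be the smallest rate and $U$ the largest vector norm in the old system. Fix $\theta>0$. Choose $\bar\tau$ so that, for all $\rho$, the old flow satisfies $X(\bar\tau)\le\theta$ and $\|\omega(\bar\tau)-\omega_\infty(\rho)\|\le\theta$.

By continuous dependence on parameters, the enlarged flow satisfies both bounds with $2\theta$ once $\zeta$ is small. From now on, $X$ and $\omega$ refer to the enlarged flow. By (9),

$$X(\tau)\le2\theta\quad\text{for }\tau\ge\bar\tau,\qquad\int_{\bar\tau}^\infty\sum_{g\text{ old}}X_g\,d\tau\le\frac{2\theta}\beta.$$

Define

$$\vartheta(\tau)=\int_{\bar\tau}^\tau\frac{\zeta e^{-\zeta\tau'}}{1+X(\tau')}\,d\tau'.$$

Then $e^{-\zeta\bar\tau}/(1+2\theta)\le\vartheta(\infty)\le1$. For $\tau\ge\bar\tau$, the flow reads

$$\frac{d\omega}{d\tau}=-\frac{d\vartheta}{d\tau}\nabla V(\omega)+r(\tau),\qquad\int_{\bar\tau}^\infty\|r\|\,d\tau\le\frac{2U\theta}\beta.$$

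Since $V$ is convex, the distance between $\omega(\tau)$ and $\Phi^{\vartheta(\tau)}(\omega(\bar\tau))$ grows at rate at most $\|r\|$. So it never exceeds $2U\theta/\beta$.

The map $(\vartheta,\omega)\mapsto\Phi^\vartheta(\omega)$ is uniformly continuous on compact sets. Let $\zeta\to0$ and then $\theta\to0$. □

### D.4 Conclusion of the Proof

Fix a small $\delta'>0$. Start from the system of Lemma D.2, with $a=\delta'/2$ and $R$ large.

For $i=1,\dots,n$ in turn, Lemma E.1 below provides an exponential sum whose time-one map approximates $\Pi_{\mathcal K_i}$ on the bounded set of current limits. Append it using Lemma D.4. We take its vectors longer than all earlier ones, so that all vectors stay distinct. A half-space adds exactly one group.

Each approximation error and each added weight can be made arbitrarily small, and projections are 1-Lipschitz. We thus obtain a system with $\sum_{g\ge2}a_g\le\delta'$ and

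$$\Big\|\omega_\infty(\rho)-\Pi_{\mathcal K_n}\circ\dots\circ\Pi_{\mathcal K_1}\big(\tfrac12\ln(1+2\rho),0,0\big)\Big\|\le\delta'\qquad\text{for all }\rho\in[0,2].$$

In the associated model, $|\rho-\varepsilon/(1-\varepsilon)|\le\delta'$ and $|\ln\pi_0|\le\delta'$. The function $\frac12\ln(1+2\rho)$ is 1-Lipschitz and equals $\operatorname{artanh}\varepsilon$ at $\rho=\varepsilon/(1-\varepsilon)$. Therefore

$$\|\omega_\infty(\rho)-\Omega(\varepsilon)\|\le2\delta'.$$

Take $\delta'=\delta/(4K+8)$, and then take $\eta$ small. Lemma D.1 gives (a) and the sign statement in (b). The test margin is zero because $\hat w=(\frac12,\frac12,0,0,0)$ is orthogonal to $(1,-1,c)$.

Finally, $\mathcal S\to\sqrt{1+K^2}\in(K,K+1)$, while $A_g\to A_0$ and $\alpha_g\to1$. If all the sets are half-spaces, the groups are the majority, the two minorities of Lemma D.2, and $n$ others. □

## E TOOLBOX

**Lemma E.1 (Exponential sums approximate projections).** *Let $\mathcal K\subset\mathbb R^3$ be a non-empty compact convex set or a closed half-space. Let $\mathcal B\subset\mathbb R^3$ be bounded and let $\delta>0$. There are distinct unit vectors $n_1,\dots,n_J$ with the following property. For all large $R$, there are $b_j>0$ such that the gradient flow of $V(\omega)=\sum_jb_je^{-Rn_j\cdot\omega}$ satisfies*

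$$\sup_{\omega\in\mathcal B}\|\Phi^1(\omega)-\Pi_{\mathcal K}\omega\|\le\delta.$$

*For a half-space one can take $J=1$.*

*Proof.* Write $d=\operatorname{dist}(\cdot,\mathcal K)$ and fix $\theta\in(0,1/4)$. Let $\mathcal B'$ be a closed ball containing every point within distance $1+\sup_{\mathcal B}d$ of $\Pi_{\mathcal K}(\mathcal B)$.

Every point outside $\mathcal K$ is at the same distance from some supporting half-space as from $\mathcal K$. By compactness, there are finitely many supporting half-spaces $\{n_j\cdot\omega\ge c_j\}$ such that

$$D(\omega):=\max_j(c_j-n_j\cdot\omega)\ge d(\omega)-\theta^2\qquad\text{on }\mathcal B'\cap\{d\ge\theta\}.$$

Also $D\le d$ everywhere. If $\mathcal K$ is a half-space, we use $\mathcal K$ itself. Put

$$V=\frac{\theta^2}{2J}\sum_je^{R(c_j-n_j\cdot\omega)},\qquad W=\frac1R\ln\sum_je^{R(c_j-n_j\cdot\omega)}.$$

Both functions are convex, and their gradients are positive multiples of each other. On $\mathcal K$ we have $V\le\theta^2/2$. For large $R$ we have $D\le W\le D+\theta^2$.

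Start the flow at $\omega_0\in\mathcal B$. Let $\omega_*=\Pi_{\mathcal K}\omega_0$ and $d_0=d(\omega_0)$. By convexity,

$$\frac{d}{d\vartheta}\|\omega-\omega_*\|^2\le2V(\omega_*)-2V(\omega)\le\theta^2-2V(\omega).\tag{12}$$

So the path stays in $\mathcal B'$ up to time 1.

While $d\ge\theta$, we have $V\ge\theta^2e^{R\theta/2}/(2J)$. For large $R$, uniformly in $\omega_0$, inequality (12) therefore forces the path to reach $\{d\le\theta\}$ before time 1. Let $\omega_1$ be the first point at which it does. We claim that

$$\|\omega_1-\omega_*\|^2=O(\theta),$$

with a constant that depends only on $\sup_{\mathcal B}d$.

The claim is clear if $d_0\le\theta$. Otherwise, along the path up to $\omega_1$, convexity gives

$$\|\nabla W(\omega)\|\ge\frac{W(\omega)-W(\Pi_{\mathcal K}\omega)}{d(\omega)}\ge\frac{d(\omega)-2\theta^2}{d(\omega)}\ge1-2\theta.$$

The path moves in the direction $-\nabla W$, and $W$ falls from at most $d_0+\theta^2$ to at least $\theta-\theta^2\ge\theta^2$. Its length up to $\omega_1$ is therefore at most $d_0/(1-2\theta)$.

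The obtuse-angle property of the projection $\omega_*$ now gives

$$\|\Pi_{\mathcal K}\omega_1-\omega_*\|^2\le\|\Pi_{\mathcal K}\omega_1-\omega_0\|^2-d_0^2\le\Big(\frac{d_0}{1-2\theta}+\theta\Big)^2-d_0^2=O(\theta).$$

Since $\|\omega_1-\Pi_{\mathcal K}\omega_1\|\le\theta$, the claim follows.

By (12), the squared distance to $\omega_*$ grows by at most $\theta^2$ in the remaining time. Taking $\theta$ small completes the proof. □
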